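# Multiscale SVD Below the Length of the Noise: Optimal Rates for Local Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let μ be a distribution in ℝ^D that is approximately k-dimensional near a point z. Both z and samples from μ are observed in Gaussian noise of variance σ² per coordinate. Little, Maggioni and Rosasco proved that the covariance of μ in the ball B_z(r) can be recovered from about k log k points of the ball when r ≳ σ√D. We show that, up to logarithms, their neighborhoods remain valid down to r ≈ σ(k + √k D^{1/4}), with no curvature term in the error. A second estimator reaches scales that do not depend on D. We then determine the minimax error for the multiscale singular values, up to a factor √(log n) and jointly in the dimensions, sample sizes, noise and flatness. This rate holds when the geometry is controlled out to a radius of about σD^{1/4}. If it is controlled only below that radius, no estimator improves on the trivial one by more than a constant factor.

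## 1 Introduction

A point cloud in high dimension may be studied by computing its covariance in balls of varying radius. The eigenvalues, called multiscale squared singular values, carry information on intrinsic dimension and curvature. The eigenvectors approximate tangent planes. Noise moves the points and the center of the ball, and it also changes which points are selected.

The main theorem of Little, Maggioni and Rosasco [1, Theorems 1 and 2] controls these effects at radii larger than σ√D, the length of a noise vector. We are interested in how far this range extends, and in the best accuracy that any method can achieve. We obtain the following.

(i) For the neighborhoods used in [1], the range of scales is enlarged at both ends, under fewer geometric assumptions. The local sample size remains nearly linear in k (Theorem 1(a) and Corollary 1).

(ii) If μ is nearly flat out to a larger radius R, coordinates learned at scale R give the multiscale singular values at much smaller scales. This holds even when the tangent plane cannot be estimated (Theorem 1(b)).

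(iii) The better of the two estimators is minimax optimal for the singular values, up to √(log n). The condition that both place on R is necessary, up to logarithms (Theorem 2).

To our knowledge, these are the first matching upper and lower bounds for multiscale singular values in noise. Related work is discussed in Section 7.

## 2 Multiscale Geometric Analysis and Noise

We begin with an informal account of the scales involved. Three effects compete.

(i) **Volume growth.** A fixed fraction of the mass of a k-dimensional ball has squared distance from the center within r²/k of r². To identify the ball, one needs squared distances to this precision.

(ii) **Noise.** Noise adds about 2σ²D to every squared distance. This common shift is harmless. What matters is its fluctuation, of order σr + σ²√D.

(iii) **Flatness.** The term σ²√D comes from the normal directions. These can be discarded if the data are nearly flat, at the price of a bias.

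Suppose squared distances are known to precision Δ. The selected set then lies between two noiseless balls with squared radii r² ± Δ. Unnormalized covariances increase with the set, and norms of noise matrices decrease when rows are removed. Hence all sets between the two balls can be treated at once, however the selection depends on the noise.

## 3 Setting and Main Results

### 3.1 Notation

We write |·| for the Euclidean norm, ‖·‖ for the operator norm, and λ₁(A) ≥ λ₂(A) ≥ … for the eigenvalues of a symmetric matrix. Balls are closed. For an orthogonal projection P, let P^⊥ = I − P. The empirical covariance of (X_i)_{i∈S}, normalized by #S, is cov_S(X). Positive constants C, c, C₀, c₀, … depend only on the number Λ introduced below. Those without subscripts may change from line to line.

### 3.2 Problem Setting

Let X₁, …, X_n be independent with law μ, and let g₀, …, g_n be independent standard Gaussian vectors, independent of the X_i. The level σ > 0 is known. We observe

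$$Y_0=z+\sigma g_0,\qquad Y_i=X_i+\sigma g_i\quad(1\le i\le n).$$

Let V(s) = μ(B_z(s)), and let Σ_s be the covariance of μ conditioned on B_z(s). The target is Σ_r. Fix R ≥ 3r and δ ∈ (0, 1/2), and set

$$m=nV(r),\qquad M=nV(R/3),\qquad L=\log\frac{m\vee2}{\delta},\qquad \ell=\log\frac n\delta .$$

The **ball estimator** is

$$S=\{i\ge1:|Y_i-Y_0|^2\le r^2+2\sigma^2D\},\qquad \hat\lambda_j=\Big(\lambda_j(\mathrm{cov}_S(Y))-\frac{\sigma^2D}{\#S}\Big)_+ .$$

This set S is exactly the neighborhood of [1], where our r is called r₌. The **chart estimator**, defined in Section 5, also returns a set S and numbers λ̂_j.

### 3.3 Assumptions

For some integer 1 ≤ k < D and some Λ ≥ 1, we assume the following for s ∈ [r/2, R].

**(A1) Growth.** V(s)/s^{2k} is positive and nonincreasing.

**(A2) Spectrum.** s²/(Λk) ≤ λ_k(Σ_s) ≤ λ₁(Σ_s) ≤ Λs²/k.

The chart estimator needs one more assumption, with a parameter θ ≥ 0.

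**(A3) Flatness.** There is an orthogonal projection P of rank k such that, for μ-almost every x ∈ B_z(R),

$$|P^\perp(x-z)|\le\theta\min\{|x-z|\vee r,\ R/\sqrt k\}.$$

Section 4 derives all three from the assumptions of [1]. Finally, let H ∈ [1, 5k] be any number such that

$$\|\Sigma_s-\Sigma_r\|\le H|s^2-r^2|\quad\text{whenever } |s^2-r^2|\le r^2/(10k).\tag{3.1}$$

One may always take H = 5k. Indeed, for s < s′ and p = V(s)/V(s′), the law of total covariance gives ‖Σ_{s′} − Σ_s‖ ≤ 5(1 − p)s′². By (A1), 1 − p ≤ k(1 − s²/s′²).

### 3.4 Main results

**Theorem 1.** *Assume (A1), (A2), m ≥ C₀kL and*

$$R\ge C_0\,\sigma\big((D\ell)^{1/4}+k\sqrt\ell\big).\tag{3.2}$$

*Consider either of the following cases.*

*(a) The ball estimator, with*
$$\sigma_*=\sigma+\sigma^2\sqrt D/r,\qquad \Delta=\sqrt L\,\sigma_*r .$$
*In this case k√ℓ may be replaced by √ℓ in (3.2).*

*(b) The chart estimator, under (A3), with*
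$$\sigma_*=\sigma+\frac{\sigma^2}{R}\sqrt{\frac{kD}M},\qquad \Delta=\sqrt L\,\sigma_*r+\theta^2r^2 .$$

*Suppose that Δ ≤ c₀r²/k. Put r_±² = r² ± C₁Δ and*

$$E_h=C\Big(r^2\sqrt{\frac L{km}}+h\Delta\Big).$$

*Then the following hold with probability at least 1 − δ.*

*(i) For every j,*
$$\lambda_j(\Sigma_{r_-})-E_1\le\hat\lambda_j\le\lambda_j(\Sigma_{r_+})+E_1,\qquad |\hat\lambda_j-\lambda_j(\Sigma_r)|\le E_H .$$

*(ii) The covariance satisfies*
$$\|\mathrm{cov}_S(Y)-\sigma^2I-\Sigma_r\|\le E':=E_H+C\Big(\sigma r\sqrt{\frac D{km}}+\frac{\sigma^2D}m\Big).$$

*(iii) The sine of the largest angle between the leading k-dimensional eigenspaces of cov_S(Y) and Σ_r is at most 2E′/(λ_k(Σ_r) − λ_{k+1}(Σ_r)).*

The next statement uses the parameters λ_min, λ_max and κ of [1], which are recalled in Section 4.

**Corollary 1.** *Assume the hypotheses of Section 4, m ≥ CkL and (3.2).*

*(a) Suppose λ²_max ≤ (3/2)λ²_min, R ≤ c/κ and*
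$$r\ge C\sigma\big(k\sqrt L+\sqrt k\,(DL)^{1/4}\big).\tag{3.3}$$
*Then, with probability at least 1 − δ, the largest gap λ̂_j − λ̂_{j+1} of the ball estimator occurs at j = k. Instead of the condition on λ_max, one may assume that consecutive tangential eigenvalues differ by at most λ²_min r²/(2k), and replace k by Hk in (3.3).*

*(b) Suppose σ√(kD/M) ≤ R ≤ c/(k^{3/2}κ) and r ≥ Cσk√L. Then Theorem 1(b) applies with Δ ≤ C(σr√L + k²κ²R²r²), which does not involve D.*

The table compares the resulting ranges for m ≈ k log k, with logarithms omitted. The first row is the range in which [1, Theorem 2] yields the gap.

| Result | Smallest scale | Largest scale |
|---|---|---|
| [1] | σ(√D ∨ k²) | 1/(√k κ) |
| Ball estimator | σ(√k D^{1/4} ∨ k) | 1/κ |
| Chart estimator, if σ√D ≲ R ≲ 1/(k^{3/2}κ) | σk | R |

In the range of [1], the term HΔ of Theorem 1(a) is O(kσr√L). This agrees with the localization error in [1, Proposition 2], up to logarithms. The curvature terms of orders r³ and r⁴ in [1] do not appear here.

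For optimality, regard m and M as parameters. Let 𝒫 be the class of pairs (μ, z) that satisfy (A1)–(A3), (3.1), nV(r) ≥ m and nV(R/3) ≥ M. Let ℛ be the infimum of those ε for which some estimator satisfies

$$\sup_{\mathcal P}\ \mathbb P\Big(\max_j|\hat\lambda_j-\lambda_j(\Sigma_r)|>\varepsilon\Big)\le\frac14 .$$

The estimator may be randomized and may know all the parameters. The estimator 0 shows that ℛ ≤ Λr²/k.

**Theorem 2.** *Let Λ exceed a universal constant. Let k ≥ 2, D ≥ 2k, m ≥ k and R ≥ 12r. Let M = m(R/(12r))^γ for some γ ∈ [1, k], and let n ≥ 4M. Define*

$$\Psi=\frac{r^2}k\wedge\left[\frac{r^2}{\sqrt{km}}+H\Big(\sigma r+\frac rR\,\sigma^2\sqrt{\frac{kD}M}+\min\{\theta^2r^2,\ \sigma^2\sqrt D\}\Big)\right].$$

*(i) If R ≥ Cσ(D log n)^{1/4}, then cΨ ≤ ℛ ≤ C√(log n) Ψ.*

*(ii) If R ≤ cσD^{1/4}/log m, then ℛ ≥ cr²/k.*

For example, take θ = 0 and R = 12r. Up to logarithms, the spectrum can be estimated to a small fixed relative error if and only if

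$$r\gtrsim\sigma(Hk+D^{1/4})\qquad\text{and}\qquad m\gtrsim k+H^2k^3\sigma^4D/r^4 .$$

#### 3.4.1 Technical Results

An event holds *with high probability* (w.h.p.) if it fails with probability at most Ce^{−L} = Cδ/m. We intersect a bounded number of such events. Since m ≥ C₀, the total failure probability is at most δ.

The first proposition treats all sets that lie between two nearby noiseless balls.

**Proposition 1.** *Assume (A1), (A2) and m ≥ C₀kL. Let 0 ≤ Δ₁ ≤ r²/(10k), r_±² = r² ± Δ₁ and S_± = {i : X_i ∈ B_z(r_±)}. W.h.p., #S_± ∈ [m/2, 2m], and every S with S₋ ⊂ S ⊂ S₊ satisfies*

$$\Sigma_{r_-}-eI\preceq\mathrm{cov}_S(X)\preceq\Sigma_{r_+}+eI,\qquad e=C\Big(r^2\sqrt{\tfrac L{km}}+\Delta_1\Big),\tag{3.4}$$

$$\max_j\Big|\Big(\lambda_j(\mathrm{cov}_S(Y))-\tfrac{\sigma^2D}{\#S}\Big)_+-\lambda_j(\mathrm{cov}_S(X))\Big|\le C\Big(\tfrac{\sigma r}{\sqrt k}+\sigma^2+\sigma^2\sqrt{\tfrac Dm}\Big),\tag{3.5}$$

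$$\|\mathrm{cov}_S(Y)-\mathrm{cov}_S(X)\|\le C\Big(\tfrac{\sigma r}{\sqrt k}\Big(1+\sqrt{\tfrac Dm}\Big)+\sigma^2\Big(1+\tfrac Dm\Big)\Big).\tag{3.6}$$

The second shows that both estimators select such a set.

**Proposition 2.** *In both cases of Theorem 1, w.h.p. S₋ ⊂ S ⊂ S₊ with Δ₁ = C₁Δ. In case (b), w.h.p. also max_j |λ̂_j − λ_j(cov_S(X))| ≤ CΔ.*

**Proposition 3.** *With the parameters of Theorem 2, ℛ ≥ cΨ. If R ≤ cσD^{1/4}/log m, then ℛ ≥ cr²/k.*

These are proved in Appendices 8, 9 and 10.

*Proof of Theorem 1.* For small c₀ we have C₁Δ ≤ r²/(10k) and σ ≤ r. In case (a), the right side of (3.5) is at most CΔ. So in both cases Propositions 1 and 2 give |λ̂_j − λ_j(cov_S(X))| ≤ CΔ. Now (i) follows from (3.4) and (3.1). Adding (3.6) gives (ii), and (iii) follows from the Davis–Kahan inequality (F5) of Appendix 11. ∎

*Proof of Theorem 2.* The lower bounds are Proposition 3. For the upper bound, take δ = 1/4, let Ψ₀ be the bracket in the definition of Ψ, and fix a small c₂. If √ℓ Ψ₀ ≥ c₂r²/k, use the estimator 0.

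Otherwise m ≥ kℓ/c₂² and r ≥ σk√ℓ/c₂, so the sample size condition and (3.2) hold. Use the ball estimator if σ²√D ≤ θ²r², and the chart estimator if not. The true values of nV(r) and nV(R/3) are at least m and M, and L ≤ ℓ. Hence HΔ ≤ √ℓ Ψ₀ ≤ c₀r²/k, and Theorem 1(i) gives an error of at most C√ℓ Ψ₀. ∎

## 4 The manifold case

The assumptions in [1, (3.6)] are modeled on manifolds of bounded curvature. We need only the following part of them, at a single point z ∈ supp μ and for s ∈ [r/2, R], with κR ≤ 1.

- V(s) is proportional to v(s)s^k, where v > 0 and v(s(1+h)) ≤ (1+h)^k v(s).
- The measure μ restricted to B_z(s) lies within h_s = √k κs² of an affine k-plane. We write P_s for the projection onto its direction.
- The k tangential eigenvalues, those of P_sΣ_sP_s, lie in [λ²_min, λ²_max]·s²/k. Moreover ‖P_s^⊥Σ_sP_s^⊥‖ ≤ κ²s⁴/k.

**Lemma 1.** *These hypotheses imply (A1), (A2) with Λ = (1 + λ²_max) ∨ λ_min^{−2}, and (A3) with θ = CkκR.*

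*Proof.* (A1) is immediate, and (A2) follows from (F2) in Appendix 11.

Let v be a unit vector with P_{2s}v = 0. Conditioned on B_z(s), the standard deviations of ⟨X, v⟩ and ⟨X, P_s^⊥v⟩ are at most h_{2s} and h_s. Hence λ_min s|P_s v|/√k ≤ h_s + h_{2s}. The projections have equal rank, so ‖P_s − P_{2s}‖ = ‖P_sP_{2s}^⊥‖ ≤ Ckκs. Summing gives ‖P_s − P_R‖ ≤ CkκR for s = 2^{−j}R ≥ r.

Given x, choose the least such s with s ≥ |x − z| ∨ r. Since z ∈ supp μ, for almost every x,

$$|P_R^\perp(x-z)|\le\min\{2h_s+Ck\kappa R|x-z|,\ 2h_R\}.$$

This is (A3) with P = P_R. ∎

*Proof of Corollary 1.* Part (b) is a substitution. For (a), measure eigenvalues in units of λ²_min r²/k. By (F2) and the first bound of Theorem 1(i), the first k estimates lie in [0.9, 1.6] and the others lie in [0, 0.1]. The k-th gap is therefore at least 0.8, and every other gap is at most 0.7.

Under the alternative hypothesis, the second bound of Theorem 1(i) places each λ̂_j within 0.1 of λ_j(P_rΣ_rP_r). The same two bounds on the gaps follow. ∎

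## 5 An algorithm for small scales

The chart estimator takes r, R, k and σ as inputs. It constructs k-dimensional coordinates from a ball of radius R/2, and computes local covariances in those coordinates. It runs in time polynomial in n and D.

Let σ̄ = √5 σ. For 0 ≤ i ≤ n, draw independent standard Gaussian vectors ω_{i1}, …, ω_{i5}, with average ω̄_i. Put

$$Y_i^{(a)}=Y_i+\bar\sigma(\omega_{ia}-\bar\omega_i),\qquad a=1,\dots,5 .$$

The noises in copies a and b have cross-covariance σ²I + 5σ²(δ_{ab} − 1/5)I = σ̄²δ_{ab}I. The five copies thus carry independent noise. Each step below uses one of them.

1. Let T = {i ≥ 1 : |Y_i^{(1)} − Y₀^{(1)}|² ≤ R²/4 + 2σ̄²D} and q = #T. Fix a (q−1)×q matrix Q whose rows are orthonormal and sum to zero. Let A_a = q^{−1/2}Q𝐘^{(a)}, where 𝐘^{(a)} has rows Y_i^{(a)}, i ∈ T.
2. Let the columns of U be the k leading left singular vectors of A₂.
3. Let Γ̂ = UᵀA₃A₃ᵀU − (σ̄²D/q)I_k.
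4. Let Ô = Γ̂^{−1/2}UᵀA₄.
5. Let y_i = Ô(Y_i^{(5)} − Y₀^{(5)}) ∈ ℝ^k and S = {i ∈ T : |y_i| ≤ r}.

Return λ̂_j = λ_j(cov_S(y)) for j ≤ k, and λ̂_j = 0 for j > k. Either estimator returns 0 if one of its steps is undefined.

The noise in Ô has operator norm of order σ√(kD/M)/R, which may be large. Its row space need not be close to the tangent plane. The proof uses only its action on independent vectors.

## 6 Extensions and limitations

Theorem 1 holds simultaneously at J admissible scales if δ is replaced by δ/J. The coordinates y_i do not depend on r, so they are computed once.

Theorem 2 concerns eigenvalues. We do not claim that the additional terms in Theorem 1(ii) and (iii) are optimal. The class 𝒫 constrains μ around one center and contains nonsmooth measures, so smaller classes, such as smooth manifolds, may allow better rates. The logarithmic gaps in Theorem 2 remain open.

## 7 Overview of previous work

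The problem and the correction of the radius by 2σ²D come from [1]. Kaslovsky and Meyer [2] analyze the perturbation of tangent planes for a given local sample. Aamari and Levrard [3] and Lim, Oberhauser and Nanda [4] treat tangent estimation on manifolds under bounded noise. Chen, Li and Yao [5] use derivatives of the noisy density, with sampling rates whose exponents depend on D. Fefferman, Ivanov, Lassas and Narayanan [6] allow large Gaussian noise in the different problem of fitting a manifold globally.

Choi [7, Proposition 8] bounds the error for the same target Σ_r, using repeated observations. That argument also brackets the neighborhood between two sets, but its margin is the length of the averaged noise vector.

The concentration of noisy distances around a common shift is well known [8, 9]. The threshold D^{1/4} appears in the nearest neighbor results of Abdullah, Andoni, Kannan and Krauthgamer [10]. Kannan, Shin and Woodruff [11] pass that threshold for data on an exact linear subspace. Their analysis estimates the subspace accurately from at least D points, which the chart estimator does not require.

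Several ingredients are borrowed. Subtracting the noise level from a Gram matrix is the noise-reduction idea of Yata and Aoshima [12]. Cai and Zhang [13] showed that left singular vectors may be estimable when right singular vectors are not. Creating independent copies by adding noise is known as data fission [14]. The last argument of Appendix 10 uses moment matching and Chebyshev polynomials, as in Wu and Yang [15].

## 8 Appendix: Proof of Proposition 1

In Appendices 8 and 9 we translate so that z = 0. Facts (F1)–(F5) are listed in Appendix 11.

**Sampling.** By (A1), nV(r_±) ∈ [0.9m, 1.2m] and V(r₊)/V(r₋) ≤ 1 + CkΔ₁/r². Bernstein's inequality gives, w.h.p., #S_± ∈ [m/2, 2m] and

$$\#S_+/\#S_-\le1+C\big(k\Delta_1/r^2+\sqrt{L/m}\big).\tag{8.1}$$

Condition on one of the sets S_±, and let s be its radius. Its points are independent with covariance Σ_s. After subtracting their expectation, they are vectors ξ with |ξ| ≤ 2s and 𝔼(ξξᵀ − Σ_s)² ⪯ 4s²Σ_s. Also tr Σ_s/‖Σ_s‖ ≤ Λk.

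Apply (F4) with t = 2L. Empirical centering costs only O(r²L/m), because the average of the ξ has norm at most Cr√(L/m) w.h.p., by the bounded differences inequality. Since m ≥ kL, we obtain

$$\|\mathrm{cov}_{S_\pm}(X)-\Sigma_{r_\pm}\|\le Cr^2\sqrt{L/(km)} .$$

In particular ‖cov_{S_±}(X)‖ ≤ Cr²/k. By (F1),

$$\frac{\#S_-}{\#S_+}\,\mathrm{cov}_{S_-}(X)\preceq\mathrm{cov}_S(X)\preceq\frac{\#S_+}{\#S_-}\,\mathrm{cov}_{S_+}(X).$$

Together with (8.1), this proves (3.4).

**Noise.** Condition on the X_i. Let 𝐗 have rows X_i, i ∈ S₊, centered at their average, so that ‖𝐗‖ ≤ Cr√(m/k). Let G have rows g_i, i ∈ S₊. Apply (F3) to G and to its restriction to the row space of 𝐗, which has dimension at most 2m. W.h.p.,

$$\|G\|\le C\sqrt{m+D},\qquad\|GG^T-DI\|\le C(\sqrt{mD}+m),\qquad\|\mathbf XG^T\|\le Crm/\sqrt k .$$

Now take any S between S₋ and S₊. Let the rows of Q_S be an orthonormal basis of the vectors supported on S with zero sum. Set

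$$A=(\#S)^{-1/2}Q_S\mathbf X,\qquad \tilde A=A+\sigma(\#S)^{-1/2}Q_SG .$$

Then AᵀA = cov_S(X) and ÃᵀÃ = cov_S(Y). Expanding ÃᵀÃ proves (3.6). Moreover,

$$\tilde A\tilde A^T-\frac{\sigma^2D}{\#S}I-AA^T=\frac1{\#S}\,Q_S\big[\sigma(\mathbf XG^T+G\mathbf X^T)+\sigma^2(GG^T-DI)\big]Q_S^T .$$

Weyl's inequality gives (3.5) for j < #S, since taking the positive part cannot increase the error. For j ≥ #S, both quantities in (3.5) vanish. ∎

## 9 Appendix: Proof of Proposition 2

Throughout, we use σ ≤ σ_* ≤ c₀r/(k√L). In case (b) we also have θ² ≤ c₀/k. In case (a) we set θ = 0 in the formulas below. Let s_i = |X_i| ∨ r.

### 9.1 Raw distances

Write |Y_i − Y₀|² − 2σ²D = |X_i|² + χ_i + ζ_i, where

$$\chi_i=2\sigma\langle X_i,g_i-g_0\rangle,\qquad\zeta_i=\sigma^2(|g_i-g_0|^2-2D).$$

Given X_i and t ≥ 1, with probability at least 1 − Ce^{−t},

$$|\chi_i|\le C\sigma|X_i|\sqrt t,\qquad|\zeta_i|\le C\sigma^2(\sqrt{Dt}+t).\tag{9.1}$$

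Take t = 2ℓ and use (3.2). W.h.p., for all i,

$$|\chi_i|\le|X_i|R/(100k),\qquad|\zeta_i|\le R^2/100 .\tag{9.2}$$

The same statements hold for copy 1. Under the weaker form of (3.2) in case (a), they hold with k replaced by 1. In either case |X_i| > R implies |X_i|² + χ_i + ζ_i > R²/4, so no such point is selected.

### 9.2 The coarse ball

Sections 9.2 and 9.3 concern case (b).

**Lemma 2.** *W.h.p., S₊ ⊂ T ⊂ {i : |X_i| ≤ R}, q ≥ M/2 and λ_k(cov_T(X)) ≥ cR²/k.*

*Proof.* Use the ζ_i of copy 1, and define

$$\rho_{i,\pm}^2=R^2/4-\zeta_i\pm R^2/(100k),\qquad T_\pm=\{i:|X_i|\le\rho_{i,\pm}\}.$$

On (9.2) we have ρ²_{i,±} ∈ [0.23R², 0.27R²] and T₋ ⊂ T ⊂ T₊. This gives the stated inclusions.

Condition only on the ζ_i, assuming |ζ_i| ≤ R²/100 for all i. The X_i remain independent with law μ. Put M′ = Σ_i V(ρ_{i,−}) ≥ M. By (A1), V(ρ_{i,+}) ≤ 1.1V(ρ_{i,−}). Hence M′/2 ≤ #T₋ ≤ #T₊ ≤ 2M′ w.h.p.

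For s ∈ [R/3, R], (A2), (A3) and (F2) give λ_k(PΣ_sP) ≥ cR²/k. For a unit vector (v, b) ∈ range(P) ⊕ ℝ, it follows that

$$\mathbb E\big[(\langle X,v\rangle+2Rb)^2\ \big|\ |X|\le s\big]\ge cR^2/k .$$

Indeed, if |v| ≥ |b| we use the variance of ⟨X, v⟩. Otherwise the integrand is at least R²/2.

Let ψ_i = (PX_i, 2R)1_{i∈T₋}. These vectors are independent, |ψ_i|² ≤ 5R², and Σ_i 𝔼ψ_iψ_iᵀ ⪰ (cM′R²/k)I_{k+1}. Since M′ ≥ C₀kL, the matrix Chernoff bound in (F4) gives the same lower bound, halved, for Σ_i ψ_iψ_iᵀ w.h.p. Minimizing the quadratic form over b yields

$$\#T_-\;v^T\mathrm{cov}_{T_-}(X)\,v\ge cM'R^2|v|^2/k\qquad(v\in\mathrm{range}\,P).$$

Now (F1) and q ≤ 2M′ finish the proof. ∎

### 9.3 The coordinates

Condition on the X_i and on copy 1, and assume the conclusions of Lemma 2. Let A be the noiseless version of A_a, so that AᵀA = cov_T(X). For a = 2, 3, 4, the matrices (√q/σ̄)(A_a − A) are independent and standard Gaussian.

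**The matrix U.** Apply (F3) as in Appendix 8. W.h.p., every unit vector v ∈ ℝ^{q−1} satisfies

$$\Big||A_2^Tv|^2-\frac{\bar\sigma^2D}q-|A^Tv|^2\Big|\le C\sigma|A^Tv|+C\sigma^2\Big(1+\sqrt{\tfrac DM}\Big)\le\frac12|A^Tv|^2+e_0 .$$

Here e₀ = C(σ_*² + σ_*R/√k) ≤ Cc₀R²/k. By the min–max principle,

$$\lambda_k(A_2A_2^T)-\bar\sigma^2D/q\ge\tfrac12\lambda_k(AA^T)-e_0 .$$

Every unit vector v in the range of U therefore satisfies (3/2)|Aᵀv|² ≥ λ_k(AAᵀ)/2 − 2e₀. For small c₀ we conclude that

$$\Gamma:=U^TAA^TU\succeq(cR^2/k)I_k .$$

Condition also on copy 2, and assume this inequality.

**The bias.** The matrix O = Γ^{−1/2}UᵀA has orthonormal rows. Let Π = OᵀO. By (A3), ‖AP^⊥‖ ≤ θR/√k, so ‖ΠP^⊥‖ ≤ Cθ. Both projections have rank k, so also ‖Π^⊥P‖ ≤ Cθ. Using (A3) again,

$$|\Pi^\perp X_i|\le C\theta s_i\qquad(i\in T).\tag{9.3}$$

**The normalization.** Let W = σ̄q^{−1/2}Γ^{−1/2}, w = ‖W‖ and η = σ_*/R. From w ≤ Cσ√(k/M)/R we get

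$$wR\le C\sigma,\qquad w\sigma\sqrt D\le C\sigma_*,\qquad w+w^2\sqrt D\le C\eta .\tag{9.4}$$

There are independent standard Gaussian k×D matrices G₃ and G₄ with Γ^{−1/2}UᵀA_a = O + WG_a. Hence Γ̂ = Γ^{1/2}(I + F)Γ^{1/2}, where

$$F=WG_3O^T+OG_3^TW+W(G_3G_3^T-DI)W .$$

By (F3), (9.4) and η ≤ c₀/(k√L), w.h.p.

$$\|F\|\le C\eta\sqrt{k+L}\le\tfrac12,\qquad\|F\|^2\le\eta\sqrt L .\tag{9.5}$$

Let Z = (I + F)^{−1} and J = Γ̂^{−1/2}Γ^{1/2}, so that JᵀJ = Z. Write σ̄g_i′ for the noise in copy 5. Then y_i = J(OX_i + ξ_i), where

$$\xi_i=\bar\sigma O(g_i'-g_0')+WG_4v_i,\qquad v_i=X_i+\bar\sigma(g_i'-g_0').$$

**One distance.** Fix i ∈ T. Put s = s_i and b = OX_i, and let L ≤ t ≤ s²/σ_*². On (9.5), each of the next estimates holds outside an event of conditional probability at most Ce^{−t}.

First, |v_i| ≤ C(s + σ√D), so w|v_i| ≤ Cσ_* by (9.4). The first summand of ξ_i is Gaussian with covariance 2σ̄²I_k. Given v_i, the second is Gaussian with covariance at most w²|v_i|²I_k. Both are independent of Z. Hence

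$$|b^TZ\xi_i|\le Cs\sigma_*\sqrt t,\qquad|\xi_i|^2\le C\sigma_*^2(k+t)\le Cs\sigma_*\sqrt t .$$

Next, the vector b is fixed and η√t ≤ 1. Scalar Gaussian and chi-square bounds give

$$|b^TFb|\le Cs^2\big(w\sqrt t+w^2(\sqrt{Dt}+t)\big)\le Cs^2\eta\sqrt t\le Cs\sigma_*\sqrt t .$$

Finally, Z = I − F + F²Z, and (9.5) gives |bᵀF²Zb| ≤ 2sσ_*√t. Expanding |y_i|² = (b + ξ_i)ᵀZ(b + ξ_i) and using (9.3), we find that d̂_i := |y_i|² satisfies

$$\big|\hat d_i-|X_i|^2\big|\le C\big(\theta^2s_i^2+s_i\sigma_*\sqrt t\big).\tag{9.6}$$

### 9.4 Putting it all together

In case (a), let d̂_i = |Y_i − Y₀|² − 2σ²D. By (9.1), it also satisfies (9.6), for the same range of t and with the same probability.

**Selection.** For each candidate i with |X_i| ≤ R, choose t_i = 2L + 4k log(s_i/r). This is admissible, because t_i ≤ (2L + 4k)s_i²/r² ≤ s_i²/σ_*². By (A1),

$$\mathbb E\sum_{i:|X_i|\le R}e^{-t_i}=ne^{-2L}\int_r^\infty\frac{4k\,r^{4k}}{s^{4k+1}}\,V(s\wedge R)\,ds\le2me^{-2L}\le2e^{-L}.$$

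So w.h.p. (9.6) holds for all these i, with t = t_i.

For s ≥ r we have sr log(s/r) ≤ s² − r². Since kσ_* ≤ r, the arithmetic–geometric mean inequality gives

$$Cs\sigma_*\sqrt{k\log(s/r)}\le\tfrac14(s^2-r^2)+C^2s\sigma_* .$$

Consequently, for a constant C′ and small c₀,

$$\big|\hat d_i-|X_i|^2\big|\le C'\Delta\frac{s_i^2}{r^2}+\frac{s_i^2-r^2}4\le C'\Delta+\frac{s_i^2-r^2}2 .$$

Take C₁ = 2C′. Every point with |X_i| ≤ r₋ is then selected, and no point with r₊ < |X_i| ≤ R is selected. Section 9.1 excludes the remaining points. Thus S₋ ⊂ S ⊂ S₊.

**The spectrum in case (b).** Let 𝐗 be as in Appendix 8, and let G′ have rows g_i′, i ∈ S₊. Up to a common translation, the vectors ξ_i, i ∈ S₊, are the rows of

$$\bar\sigma G'O^T+(\mathbf X+\bar\sigma G')G_4^TW .$$

The matrix 𝐗 + σ̄G′ is independent of G₄ and has rank at most 2m. By (F3), the displayed matrix w.h.p. has norm at most

$$C\sqrt m\,\Big(\sigma+w\big(r\sqrt{m/k}+\sigma\sqrt D\big)\Big)\le C\sqrt m\,\sigma_* .$$

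Here we used σ ≤ r/√k, m ≤ M and w ≤ Cσ√(k/M)/R. By (F1), ‖cov_S(ξ)‖ ≤ Cσ_*². Also ‖cov_S(X)‖ ≤ Cr²/k by (3.4).

We now compare eigenvalues in three steps, padding with zeros where needed.

- Passing from cov_S(X) to cov_S(OX) costs at most Cθ²r², by (F2) and (9.3).
- Passing to cov_S(OX + ξ) costs at most C(σ_*r/√k + σ_*²), by Weyl's inequality.
- Applying J multiplies each eigenvalue by a factor within 2‖F‖ of 1. By (9.5), this costs at most Cσ_*r√L.

The total is at most CΔ. ∎

## 10 Appendix: Proof of Proposition 3

Rescale so that r = 1. We use Le Cam's method. Take two priors on 𝒫 under which λ₁(Σ₁) is constant, with values that differ by g. If the two laws of the data are at total variation distance less than 1/2, then ℛ ≥ g/2.

### 10.1 A family of measures

Identify ℝ^k with the span of e₁, …, e_k. For ρ ≥ 1/3 and ε ∈ {±1}^k, put

$$x(\rho,\epsilon)=\Big(\frac1{10}+\frac{\epsilon_1\rho}{2\sqrt k},\ \epsilon_2\phi,\dots,\epsilon_k\phi\Big),$$

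where φ = φ(ρ, ε₁) > 0 is chosen so that |x| = ρ. Since |x₁| ≤ 0.66ρ, we have (k−1)φ² ∈ [ρ²/2, ρ²] and |∂_ρφ| ≤ 2.

Let p = m/n, τ = 1/(20Hk) and t₀ = √0.99. For α ∈ [0, 1], the measure μ_α has four parts. The signs ε are uniform throughout.

- The *core* has mass p and sits on the points x(1/3, ε).
- The *needle* is the segment {e₁/10 + te₂ : |t − t₀| ≤ τ}, with linear density αpH/100. Its mass is αp/(1000k).
- The *outer part* sits on the points x(ρ, ε) with 3 ≤ ρ ≤ R/4. It gives mass p((ϱ/3)^γ − 1) to {ρ ≤ ϱ}.
- The remaining mass, which is at least 1/2, is placed at 2Re₁.

We use centers z = he₂ + h′u. Here u is a unit vector orthogonal to ℝ^k, |h| ≤ τ/2, and 0 ≤ h′ ≤ min{√(τ/2), θ/6}.

**Lemma 3.** *All these pairs (μ_α, z) belong to 𝒫. If mass y is added to the part of the needle inside B_z(1), then λ₁(Σ₁) increases by at least y/(2p).*

*Proof.* We have |z| < 0.12. Hence V(1) ≥ p and V(R/3) ≥ p(R/12)^γ = M/n.

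*Growth.* For 1/2 ≤ s ≤ 2, the ball B_z(s) contains exactly the core and the needle points with

$$t\le t(s):=h+\sqrt{s^2-0.01-h'^2}.\tag{10.1}$$

In this range sV′/V ≤ 3H/100 ≤ 2k. For s ≥ 2 the whole needle is inside. On the outer part,

$$|x-z|^2=\rho^2-2h\epsilon_2\phi+|z|^2 .$$

This differs from ρ² by at most ρ²/(40k), and its derivative in ρ is at least 1.9ρ. For each ε, the cutoff ρ_ε(s), clipped to [3, R/4], thus satisfies d log ρ_ε/d log s ≤ 2. Now V(s) is a nonnegative constant plus the average of p(ρ_ε(s)/3)^γ. This proves (A1).

*Spectrum.* Consider B_z(s) with 1/2 ≤ s ≤ 2, or a ball about 0 of radius s ∈ [1, 1.5R]. By symmetry of the signs, the covariance is diagonal. The needle has relative mass O(1/k). Since γ ≥ 1, a fixed fraction of the mass has ρ ≥ cs. Hence the first k diagonal entries are comparable to s²/k, with universal constants.

For s ≥ 2, the set B_z(s) ∩ supp μ_α lies between the corresponding sets for the balls about 0 of radii s(1 ± 1/(10k)). These have comparable masses, so (F1) gives (A2).

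*Flatness.* Let P project onto the span of e₁ − 10h′u, e₂, …, e_k. Modulo this span, x − z equals (10x₁ − 1)h′u. Its norm is at most 6h′(|x − z| ∨ 1)/√k. This proves (A3).

*Variation.* Add mass dy at a point x to a measure with mass V, mean x̄ and covariance Σ. The covariance changes by

$$\big((x-\bar x)(x-\bar x)^T-\Sigma\big)\,dy/V .$$

Suppose the measure consists of the core and part of the needle, and x is on the needle. Then this change has norm at most 2dy/p, which with (10.1) proves (3.1). The largest eigenvalue is the second diagonal entry. That entry is at most 0.12, while x₂ − x̄₂ ≥ 0.96. It therefore increases by at least dy/(2p). ∎

One may also require z ∈ supp μ. Moving a sufficiently small mass from 2Re₁ to z preserves membership in 𝒫, and changes the bounds below arbitrarily little.

Let d = D − k ≥ D/2. From now on, u is uniform on the unit sphere of (ℝ^k)^⊥ ≅ ℝ^d. Define

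$$\Phi(t)=\mathbb E\,e^{\sqrt t\,u_1}=\sum_{j\ge0}a_jt^j,\qquad a_j=\frac1{2^jj!\,d(d+2)\cdots(d+2j-2)} .$$

Since (j+1)a_{j+1} ≤ a_j/(2d), we have, for t ≥ 0,

$$0\le(\log\Phi)'(t)\le\frac1{2d},\qquad a_j\le\frac1{(2d)^jj!}.\tag{10.2}$$

Let f_v be the density of √v u + σg in ℝ^d, with g standard Gaussian. Gaussian integration gives

$$\int f_vf_{v'}/f_0=\Phi(vv'/\sigma^4).\tag{10.3}$$

### 10.2 The terms of Ψ

**Sampling.** Take z = 0, and compare α = 1 with α = 1 − √(k/m). The χ² divergence of the second measure from the first is at most 2(k/m)p/(1000k) = 1/(500n). The laws of the data thus have Kullback–Leibler divergence at most 1/500. Half of the needle lies in the ball, so Lemma 3 gives ℛ ≥ c/√(km).

**Tangential position of the center.** Let σ_* = σ + σ²√(kD/M)/R and h = min{τ/2, c₃σ_*}, with c₃ small. Compare (μ₁, he₂) with (μ₁, −he₂). By (10.1) and Lemma 3, the values of λ₁ differ by at least Hh/100.

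Apply to both pairs the isometric embedding of ℝ^k that sends e₂ to u and fixes the other basis vectors. Reveal the original coordinates of all the X_i, which can only increase the divergence. Put b² = Σ_i X²_{i2}. Then 𝔼b² ≤ b₀² := MR²/k, and h ≤ 1 ≤ b₀.

For this computation, measure lengths in units of σ. Given the revealed coordinates, a sufficient statistic is the pair

$$\Xi=bu+g,\qquad\Xi_0=\pm hu+g_0\quad\text{in }\mathbb R^d .$$

Its density with respect to pure noise is e^{−(b²+h²)/2}Φ(|bΞ ± hΞ₀|²). By (10.2), the Kullback–Leibler divergence between the two signs is at most

$$\mathbb E\,\frac{2bh}d|\langle\Xi,\Xi_0\rangle|\le\frac{2b_0h}d\big(b_0h+b_0+h+\sqrt d\big).$$

If b₀ ≤ √d, then σ_* = 1 + √D/b₀ ≤ 3√d/b₀. So b₀h ≤ 3c₃√d, and the divergence is at most 18c₃(1 + c₃). If b₀ > √d, then σ_* ≤ 3. Revealing u as well then bounds the divergence by 2h² ≤ 18c₃². By Pinsker's inequality, in the original units,

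$$\mathcal R\ge c\min\{1/k,\ H\sigma_*\}.$$

**Normal position of the center.** Keep μ₁ fixed. Compare z = 0 with z = h′u, where

$$h'^2=\min\{\tau/2,\ \theta^2/36,\ \sigma^2\sqrt d/2\}.$$

Only the law of Y₀ changes. By (10.2) and (10.3), the χ² divergence is at most e^{1/8} − 1. The cutoff t(1) stays on the needle and moves by at least h′²/2. Hence

$$\mathcal R\ge c\min\{1/k,\ H\theta^2,\ H\sigma^2\sqrt D\}.$$

The largest of these three lower bounds is at least cΨ.

### 10.3 The radius σD^{1/4} is necessary

We place copies of the needle outside B₀(R), so that they conceal whether the needle itself is present.

Let N = ⌈2 log₂ m⌉ ≥ 2 and ℐ = [4R², 4R²N²]. The hypothesis on R ensures that 2RN ≤ σd^{1/4}. By the extremal property of the Chebyshev polynomial T_N, every polynomial f of degree at most N satisfies

$$|f(0)|\le T_N\Big(\frac{N^2+1}{N^2-1}\Big)\sup_{\mathcal I}|f|\le\Big(\frac{N+1}{N-1}\Big)^N\sup_{\mathcal I}|f|\le9\sup_{\mathcal I}|f| .$$

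The Hahn–Banach and Riesz theorems give a signed measure π = π⁺ − π⁻ on ℐ with total variation at most 9, such that ∫f dπ = f(0) for all such f.

For a finite measure ν on [0, ∞), let [ν] be the image under (x, v, u) ↦ x + √v u of the product of three measures: the needle with α = 1, ν, and the law of u. Take z = 0 and compare

$$\mu_1+[\pi^-]\qquad\text{and}\qquad\mu_0+[\pi^+].$$

In each, reduce the mass at 2Re₁ so that the total mass is 1. The two masses left at that point are equal, since ∫dπ = 1. The added points lie outside B₀(R), so both pairs belong to 𝒫. By Lemma 3, their values of λ₁ differ by at least 1/(4000k).

The difference of the densities of one noisy observation is a product of two factors. One is the needle convolved with the Gaussian in ℝ^k, which has mass p/(1000k). The other is f₀ − ∫f_v dπ(v). By Cauchy–Schwarz, (10.3) and (10.2),

$$\Big\|f_0-\int f_v\,d\pi\Big\|_{L^1}^2\le\sum_{j>N}\frac{a_j}{\sigma^{4j}}\Big(\int v^jd\pi\Big)^2\le81\sum_{j>N}\frac1{j!}\Big(\frac{16R^4N^4}{2d\sigma^4}\Big)^j\le81\cdot2^{-N}.$$

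The total variation distance for n observations is therefore at most 9m2^{−N/2}/(1000k) < 1/2. Thus ℛ ≥ c/k. ∎

## 11 Appendix: Results from linear algebra and random matrices

**(F1)** If ν ≤ ν′ are finite measures with masses |ν| and |ν′|, then |ν|cov(ν) ⪯ |ν′|cov(ν′). This follows from

$$|\nu|\,v^T\mathrm{cov}(\nu)v=\min_b\int(\langle x,v\rangle-b)^2d\nu .$$

**(F2)** If Σ ⪰ 0 and P is an orthogonal projection, then 0 ≤ λ_j(Σ) − λ_j(PΣP) ≤ ‖P^⊥ΣP^⊥‖. This is Weyl's inequality applied to Σ = Σ^{1/2}PΣ^{1/2} + Σ^{1/2}P^⊥Σ^{1/2}.

**(F3)** [16, Theorems 4.4.5 and 4.6.1] Let G be a standard Gaussian a×b matrix and t ≥ 1. With probability at least 1 − Ce^{−t},

$$\|G\|\le C\sqrt{a+b+t},\qquad\|GG^T-bI\|\le C\big(\sqrt{b(a+t)}+a+t\big).$$

**(F4)** [17, Theorems 5.1.1 and 7.7.1] Let Z_i be independent symmetric a×a matrices with ‖Z_i‖ ≤ b.

- If Z_i ⪰ 0 and Σ𝔼Z_i ⪰ yI, then ΣZ_i ⪰ (y/2)I with probability at least 1 − ae^{−y/(8b)}.
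- If 𝔼Z_i = 0, Σ𝔼Z_i² ⪯ Ω and t ≥ 1, then ‖ΣZ_i‖ ≤ C(√(‖Ω‖t) + bt) with probability at least 1 − 8e^{−t} tr Ω/‖Ω‖.

**(F5)** [18] For symmetric matrices A and B, the sine of the largest angle between their leading k-dimensional eigenspaces is at most 2‖A − B‖/(λ_k(A) − λ_{k+1}(A)).
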